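# Lower Complexity Bounds for Lipschitz Splitting Methods with Unlimited Off-line Computation in High-Dimensional Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear model predictive control (MPC), the matrices of the on-line problem are known in advance, and a solver may invert them, precondition them or be trained on them. Oracle lower bounds do not apply in this setting. This paper shows that the $O(1/k^2)$ certificate of the fast alternating minimization algorithm (FAMA) is nevertheless optimal up to a constant in high dimension. We consider methods that alternate arbitrary precomputed affine maps with $k$ rounds of arbitrary separable, locally Lipschitz nonlinearities. For a problem with $M$ constraints, a round may process $M^{1+\gamma}$ numbers and the map from state to output must be $M^\gamma$-Lipschitz, where $\gamma>0$ is small and depends on $k$. For every $k$ we construct explicit time-invariant MPC problems on which the squared error of every such method is at least $1/800$ of the FAMA certificate, with overwhelming probability over the initial state. A second construction gives the corresponding bound for the applied input. For box input constraints and condition number $\kappa$, we show that the best dimension-free convergence factor per round in this class is exactly $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The bounds count rounds rather than arithmetic operations, and the dimension of the problems is at least exponential in $k$.

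## I. Introduction

REAL-TIME CONTROL requires an iteration count that is fixed before the controller is switched on. Such certificates are known for the fast gradient method with input constraints [21] and for accelerated dual methods with polytopic constraints [18]. Pu, Zeilinger and Jones [19] derive one for FAMA [5] with polytopic and second-order cone constraints. After $k$ iterations, the squared error in the input sequence is at most a constant times $|\lambda^\star|^2/k^2$, where $\lambda^\star$ is an optimal multiplier. They then reduce the constant by off-line preconditioning.

This raises the question of how much off-line computation can achieve. Only the measured state changes between samples, so the designer has unlimited time to work on everything else. The alternating direction method of multipliers (ADMM) uses a stored factorization and an optimized metric [4]. One can also learn the matrices of each iteration [6], learn a warm start [24], or replace the solver by a neural network [8]. Could any of these ideas give a certificate of order $1/k^3$, or a linear rate under the same assumptions?

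The known lower bounds do not decide this. Those in [13], [14], [16], [11] and [25] hide the matrix behind an oracle or confine the iterates to a Krylov-type span. They extend to factorization-free ADMM with a scalar preconditioner [2]. However, the standard hard instances are linear systems or equality-constrained problems, which one precomputed matrix solves exactly. The tightness result in [4] concerns a single algorithm. Depth lower bounds for neural networks, such as [27], [23] and [22], rely on exponential scales or on exact representation, and there are complexity-theoretic barriers to general bounds for regular targets [28].

In this paper we allow arbitrary off-line computation and count on-line rounds of separable nonlinear operations, such as projections. We require the rounds to have nearly linear size and the solver to have a moderate Lipschitz constant (Definition 2.5). For these methods, and for problems of sufficiently large dimension, the contributions are:

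- **Optimality of the FAMA certificate:** On explicit MPC problems with horizon $2k$, every $k$-round method has squared error at least $1/800$ of the certificate in [19] (Theorem 4.3). FAMA with $29k$ iterations and no preconditioning is therefore certified to be more accurate. The dual bound is also optimal up to a constant.
- **Applied input:** At horizon one, the error in the applied input satisfies the same bound relative to the certificate at the given state (Theorem 4.7).
- **Exact linear rate:** For box input constraints, no method has a better dimension-free convergence factor than Peaceman–Rachford splitting (Theorem 5.3).
- **Average case and adaptivity:** The bounds hold with probability $1-e^{-M^{0.9}}$ under a distribution known to the designer. They persist if the best of $2^{M^{0.9}}$ precomputed solvers is selected for each state, which covers restarts and line searches.

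Table I compares the settings.

| Lower bound | Matrices usable off-line | Nonlinear steps | Dimension needed |
|---|---|---|---|
| Oracle and span bounds [13], [16] | no | oracle or span model | $O(k)$ |
| Tightness of Douglas–Rachford [4] | one resolvent | fixed | $2$ |
| This paper | all | separable, subject to Definition 2.5 | at least exponential in $k$ |

Table I: Settings of the lower bounds.

The proofs use the fact that the active set is unknown off-line. We take a chain problem in the spirit of [14], make its variables vectors, and let the active set insert a diagonal sign matrix $\Sigma$ in every link. The solution then contains the vectors $(A\Sigma)^jv$, where $A$ is a fixed orthogonal matrix and $v$ is part of the state. The Jacobian of a $k$-round method is a polynomial of degree $k$ in the slopes of its nonlinearities. We show that for $j>k$ and almost all $\Sigma$, no choice of slopes makes this Jacobian correlate with $(A\Sigma)^j$.

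The dimension count behind this step is due to Shoup and Smolensky [26] and Raz [20], who used it for exact arithmetic computation. To make it tolerate large errors, we combine it with the trace and tensor-power argument for rank, as used by Alon [1], and with hypercontractivity.

## II. Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\mathrm{abs}(x)$ for the vector of absolute values. Vector inequalities are entry-wise. For matrices, $\|\cdot\|$ is the spectral norm, $\langle X,Y\rangle=\mathrm{tr}(X^TY)$, $\|\cdot\|_F$ is the Frobenius norm, $X\circ Y$ is the entry-wise product, and $\rho(C)=\|C\|^2$. In expectations, $\sigma$ and $\tau$ are independent and uniform on $\{-1,1\}^n$, and $\|g\|_p=(\mathbf E|g(\sigma)|^p)^{1/p}$. We put $\Sigma=\mathrm{diag}(\sigma)$ and $\Pi_0=\mathbf 1\mathbf 1^T/n$.

### B. Complexity certificates

After elimination of the states, a linear MPC problem with polytopic constraints takes the following form.

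**Problem 2.1:**
$$\min_{\mathbf u}\ \mathbf u^TH\mathbf u+h^T\mathbf u\qquad \text{s.t.}\quad C\mathbf u-c\ge 0 .$$

The matrices $H\succ0$ and $C$ are fixed, and $C$ has $M$ rows. The vectors $h$ and $c$ are affine in the initial state $\bar x$, which ranges over a set $\mathbb X_0$ of feasible states. Let $\mathbf u^\star$ be the solution, $\mathbf D$ the dual function, and $\lambda^\star$ the optimal multiplier of least norm. Define
$$\mathcal B_k(\bar x):=\frac{4\rho(C)\,|\lambda^\star(\bar x)|^2}{\lambda_{min}^2(H)\,k^2},\qquad \mathcal B_k:=\sup_{\bar x\in\mathbb X_0}\mathcal B_k(\bar x).$$

**Lemma 2.2 ([19], Theorem 5.3):** The iterates of FAMA started from the zero multiplier satisfy
$$|\mathbf u^k-\mathbf u^\star|^2\le\mathcal B_k(\bar x),\qquad \mathbf D(\lambda^\star)-\mathbf D(\lambda^k)\le\tfrac12\lambda_{min}(H)\,\mathcal B_{k+1}(\bar x).\tag{1}$$

**Lemma 2.3 ([4], Corollary 1 and Proposition 3):** Let the feasible set be a box, let $H$ have condition number $\kappa$, and put $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. From any $\mathbf u^{start}$, Peaceman–Rachford splitting with the optimal step-size and $k$ projections gives
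$$|\mathbf u^k-\mathbf u^\star|\le\sqrt\kappa\,q^k\,|\mathbf u^{start}-\mathbf u^\star|.\tag{2}$$

To obtain this form from [4], start the auxiliary variable at $\mathbf u^{start}+\theta\nabla f(\mathbf u^{start})$, where $f$ is the cost and $\theta$ the step-size.

### C. Methods with off-line computation

**Definition 2.4:** A *scheme* with $k$ rounds and width $m$ is a map $\Phi$ computed by
$$
\begin{aligned}
w^l&=F_l\,[\bar x;z^1;\dots;z^{l-1}]+f_l\in\mathbb R^m,\qquad z^l=\phi_l(w^l),\qquad l=1,\dots,k,\\
\Phi(\bar x)&=F_{k+1}[\bar x;z^1;\dots;z^k]+f_{k+1}.
\end{aligned}
$$
The entries of $w^l$ are partitioned into groups. Each group is the argument of one locally Lipschitz scalar function, called a *gate*, and $z^l$ lists the values of the gates. The matrices, offsets, partitions and gates are otherwise arbitrary.

**Definition 2.5:** A *$(k,\gamma)$-method* for Problem 2.1 is a list of at most $2^{M^{0.9}}$ schemes, each with $k$ rounds, width at most $M^{1+\gamma}$, and Lipschitz constant at most $M^\gamma$ on $\mathbb X_0$. Its error is that of the best scheme in the list,
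$$\mathrm{err}(\bar x):=\min_\Phi|\Phi(\bar x)-\mathbf u^\star(\bar x)|.$$
The list may depend in any way on the MPC problem and on the distribution of $\bar x$.

**Remark 2.6:** An iteration of FAMA, with either splitting in [19], consists of affine operations and one projection onto an orthant. The same holds, with an orthant or a box, for ADMM and the fast gradient method. Hence $k$ iterations form a scheme of width $O(M)$. Stored inverses, Riccati factorizations, changes of variables, constraint scalings, step-size schedules and affine warm starts are absorbed in the $F_l$. A neural network with $k$ hidden layers is also a scheme. If restart decisions, step-sizes or extrapolation coefficients are chosen on-line and occupy at most $M^{0.9}$ bits, each of their possible values gives one scheme in the list.

**Remark 2.7:** If $\|F_l\|\le K$ for all $l$ and all gates are $K$-Lipschitz, then $\Phi$ is $(1+K^2)^{k+1}$-Lipschitz. In the problems below, $H$, $H^{-1}$, $C$ and the linear parts of $h$ and $c$ have norms bounded independently of the dimension. The methods in Remark 2.6 therefore satisfy the Lipschitz condition for large $M$ whenever their step-sizes, scalings and weight matrices remain bounded.

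### D. Two probabilistic inequalities

For $g:\{-1,1\}^n\to\mathbb R$ with Fourier coefficients $\hat g(Z)$ and $0\le\theta\le1$, the Bonami–Beckner inequality [15, Chapter 9] gives
$$\mathbf E\Big[g(\sigma)g(\tau)\prod_i(1\pm\theta\sigma_i\tau_i)\Big]=\sum_Z(\pm\theta)^{|Z|}\hat g(Z)^2\le\|g\|_{1+\theta}^2.\tag{3}$$
If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $g$ is $K$-Lipschitz there, then [9, Chapter 2]
$$\mathbf P\{g(v)\ge\mathbf Eg+\epsilon\}\le\exp\big(-(n-2)\epsilon^2/(2K^2)\big).\tag{4}$$

## III. A Correlation Bound for Schemes with $k$ Rounds

In this section we construct the matrix $A$ and show that $k$ rounds cannot approximate $(A\Sigma)^jv$ for $j>k$. We first treat Jacobians and then pass to function values.

### A. Orthogonal matrices with unique walks

A *walk* of length $j$ in $A$ is a sequence of indices $i_0,\dots,i_j$ with all $A_{i_{l+1}i_l}\ne0$. The following construction places the scattering matrices without back-scattering of [7] on a Ramanujan graph.

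**Lemma 3.1:** For every integer $L\ge1$ there are $\eta>0$ and an explicit sequence of orthogonal matrices $A\in\mathbb R^{n\times n}$, with $n\to\infty$, such that:

(i) For each $j\le L$, at most one walk of length $j$ leads from a given index to another. There is no closed walk of length $1,\dots,2L$.

(ii) $\|A\circ A-\Pi_0\|\le n^{-\eta}$.

*Proof:* Let $p>81$ be a prime with $p\equiv1\pmod 4$, and let $p'$ be the least prime congruent to $1$ modulo $4p^{2L+1}$. By quadratic reciprocity, $p$ is a square modulo $p'$. By [12], there is an explicit $(p+1)$-regular graph on $p'(p'^2-1)/2$ vertices with girth at least $2\log_pp'>4L$. Its adjacency matrix has norm at most $2\sqrt p$ on the vectors orthogonal to $\mathbf 1$.

Index coordinates by the $n$ directed edges. Linnik's theorem [10] bounds $p'$ by a fixed power of the modulus, so $n\le p^{c_1L}$ for an absolute constant $c_1$.

By [17], there is an orthogonal matrix of order $p+1$ with zero diagonal and all other entries $\pm p^{-1/2}$. Let $U$ apply it to the edges entering each vertex, and let the permutation matrix $P$ reverse every edge. Put $T=PU$ and $A=T^2$. Both are orthogonal.

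Walks in $T$ are the non-backtracking walks of the graph, so a walk of length $j$ in $A$ comes from one with $2j$ steps. Two different such walks with the same ends would contain a cycle of length at most $4j$. A closed one would contain a cycle of length at most $2j$. This proves (i), and also shows that $A\circ A=(T\circ T)^2$.

Let $\Pi$ average over the edges entering each vertex. Then $T\circ T=P(U\circ U)$ and $U\circ U=\Pi-(I-\Pi)/p$. Hence
$$\|A\circ A-P\Pi P\Pi\|\le2/p .$$
Identify the range of $\Pi$ with the functions on vertices. There $\Pi P\Pi$ acts as the adjacency matrix divided by $p+1$, so $\|\Pi P\Pi-\Pi_0\|\le2/\sqrt p$. Since $P\Pi_0=\Pi_0$, we get $\|A\circ A-\Pi_0\|\le3/\sqrt p\le p^{-1/4}$. Take $\eta=1/(4c_1L)$. ■

From now on $A$ belongs to this sequence, and
$$V_\sigma:=A\Sigma .$$

### B. Correlation with polynomial families of matrices

Fix $1\le j\le L$ and an integer $d\ge\sqrt n$. Put $W_\sigma=V_\sigma^j/\sqrt n$, so that $\|W_\sigma\|_F=1$, and
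$$\varepsilon:=4\,j!\,(2d/n)^j+jn^{-\eta}.$$

**Lemma 3.2:** Every matrix $B$ with $\|B\|_F=1$ satisfies $\mathbf E\langle W_\sigma,B\rangle^{2d}\le\varepsilon^d$.

*Proof:* Let $Q=A\circ A$ and $\Delta=\mathrm{diag}(\sigma_i\tau_i)$. By Lemma 3.1(i), each non-zero entry of $V_\sigma^j$ is the product along a single walk. Therefore
$$\langle W_\sigma,W_\tau\rangle=\tfrac1n\mathbf 1^T(Q\Delta)^j\mathbf 1 .$$
The matrix $Q$ is doubly stochastic, so $Q$, $\Delta$ and $\Pi_0$ have norm at most one. Replacing the factors $Q$ by $\Pi_0$ one at a time gives
$$|\langle W_\sigma,W_\tau\rangle|\le|\sigma^T\tau/n|^j+jn^{-\eta}.\tag{5}$$

Let $X(\sigma)=\langle W_\sigma,B\rangle$, which we may assume is not identically zero. Put $f=(X/\|X\|_{2d})^{2d-1}$, $g=|f|$ and $\theta=1/(2d-1)$. Then $\|g\|_1\le\|g\|_{1+\theta}=1$ and $\|X\|_{2d}=\langle\mathbf E[fW_\sigma],B\rangle$. By Cauchy–Schwarz and (5),
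$$\|X\|_{2d}^2\le\|\mathbf E[fW_\sigma]\|_F^2\le\mathbf E\big[g(\sigma)g(\tau)|\sigma^T\tau/n|^j\big]+jn^{-\eta}.\tag{6}$$

To bound the last expectation, write
$$\prod_i(1\pm\theta\sigma_i\tau_i)=(1-\theta^2)^{n/2}\exp\big(\pm\mathrm{artanh}(\theta)\,\sigma^T\tau\big).$$
Here $(1-\theta^2)^{n/2}\ge1-n\theta^2/2\ge1/2$ and $\mathrm{artanh}\,\theta\ge\theta$. Averaging (3) over the two signs gives
$$\mathbf E[g(\sigma)g(\tau)\cosh(\theta\sigma^T\tau)]\le2 .$$
Since $|x|^j\le2\,j!\cosh x$, the expectation in (6) is at most $4\,j!/(\theta n)^j\le4\,j!\,(2d/n)^j$. ■

The next lemma allows the matrix $B$ to be chosen after $\sigma$ is seen.

**Lemma 3.3:** Let $J(y)\in\mathbb R^{n\times n}$, with $y=(y^1,\dots,y^k)\in(\mathbb R^m)^k$, be affine in each $y^l$ separately. For $\delta>0$, let $\mathbb S$ be the set of $\sigma$ such that $\langle W_\sigma,J(y)\rangle>\delta\|J(y)\|_F$ for some $y$. Then
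$$\mathbf P\{\sigma\in\mathbb S\}\le\Big[\delta^{-2}\,e^k(1+m/d)^k\,\varepsilon\Big]^d.\tag{7}$$

*Proof:* Assume $\mathbb S\ne\emptyset$. For each $\tau\in\mathbb S$ choose a corresponding $y_\tau$, and put $B_\tau=J(y_\tau)/\|J(y_\tau)\|_F$. Define the square matrix
$$G_{\sigma\tau}=\langle W_\sigma,B_\tau\rangle^d,\qquad\sigma,\tau\in\mathbb S .$$
For each $\sigma$, the polynomial $\langle W_\sigma,J(y)\rangle^d$ has degree at most $d$ in each $y^l$. Such polynomials form a space of dimension $\binom{m+d}{d}^k$. Scaling columns does not change the rank, so
$$\mathrm{rank}\,G\le\binom{m+d}{d}^k\le\big(e(1+m/d)\big)^{kd}.$$
By the definition of $\mathbb S$, $\mathrm{tr}\,G\ge|\mathbb S|\delta^d$. Lemma 3.2, applied to each column, gives $\|G\|_F^2\le|\mathbb S|\,2^n\varepsilon^d$.

The trace of a square matrix is at most the sum of its singular values. Hence $(\mathrm{tr}\,G)^2\le\mathrm{rank}(G)\,\|G\|_F^2$, and the three estimates give (7). ■

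### C. From Jacobians to outputs

Write the input of a scheme as $\bar x=(v,s)$, with $v\in\mathbb R^n$.

**Lemma 3.4:** Let $\Phi$ be a scheme with $k$ rounds, width $m$ and values in $\mathbb R^n$. There is a map $J$ as in Lemma 3.3 such that, for every $s$ and almost every $v$, the Jacobian $D_v\Phi(v,s)$ equals $J(y)$ for some $y$.

*Proof:* Fix $s$. All $w^l$ and $z^l$ are locally Lipschitz in $v$, so by Rademacher's theorem they are all differentiable at almost every $v$. Consider a gate at such a point. Along a direction orthogonal to the gradients of all its arguments, the arguments change by $o(\epsilon)$ over a step $\epsilon$. The gate is locally Lipschitz, so its value also changes by $o(\epsilon)$. The gradient of its value is thus a linear combination of the gradients of its arguments.

It follows that $D_vz^l=Y_lD_vw^l$, where $Y_l$ has one possibly non-zero entry in each of its $m$ columns, in a position fixed by the partition. Collect these entries in $y^l$. Substitution in Definition 2.4 shows inductively that $D_vz^l$ is affine in each of $y^1,\dots,y^l$. The resulting formula for $D_v\Phi$ depends only on the matrices $F_l$ and the partitions. ■

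Let $\sigma\mapsto s(\sigma)$ be any map. The *hard distribution* is the law of $\bar x=(v,s(\sigma))$, where $v$ is uniform on the unit sphere and independent of $\sigma$.

**Theorem 3.5:** Let $1\le k<L$. There is $\gamma_0>0$ such that the following holds for all sufficiently large $n$, where $\gamma_0$ and the threshold for $n$ depend only on $k$ and $L$. Let $\Phi$ be a scheme with $k$ rounds, width at most $n^{1+\gamma_0}$ and values in $\mathbb R^n$. Suppose that $\Phi(\cdot,s(\sigma))$ is $n^{\gamma_0}$-Lipschitz on the unit ball for every $\sigma$. Then for each $j$ with $k<j\le L$,
$$|\Phi(\bar x)|\ge n^{\gamma_0}\qquad\text{or}\qquad\langle\Phi(\bar x),V_\sigma^jv\rangle\le2n^{-\gamma_0}\tag{8}$$
with probability at least $1-2e^{-n^{0.95}}$ under the hard distribution.

*Proof:* Set
$$\beta=\min\Big\{\frac1{20},\frac{\eta}{k+1}\Big\},\qquad\gamma_0=\frac{\beta}{k+5},\qquad d=\lceil n^{1-\beta}\rceil,\qquad\delta=n^{-2\gamma_0}.$$
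Apply Lemma 3.3 to the map $J$ of Lemma 3.4. Since $j\ge k+1$, we have $\varepsilon=O(n^{-(k+1)\beta})$. Also $1+m/d\le2n^{\gamma_0+\beta}$. The bracket in (7) is therefore
$$O\big(n^{4\gamma_0+k(\gamma_0+\beta)-(k+1)\beta}\big)=O(n^{-\gamma_0}),$$
with constants depending only on $k$ and $L$. For large $n$ it is below $1/e$, and $\mathbf P\{\sigma\in\mathbb S\}\le e^{-n^{0.95}}$.

Fix $\sigma\notin\mathbb S$ and write $\Phi_\sigma=\Phi(\cdot,s(\sigma))$. At almost every point of the unit ball,
$$\langle V_\sigma^j,D\Phi_\sigma\rangle\le\sqrt n\,\delta\,\|D\Phi_\sigma\|_F\le n^{1-\gamma_0}.$$
The left-hand side is the divergence of the Lipschitz vector field $(V_\sigma^j)^T\Phi_\sigma$. The area of the unit sphere is $n$ times the volume of the ball, so the divergence theorem gives
$$\mathbf E_v\langle\Phi_\sigma(v),V_\sigma^jv\rangle\le n^{-\gamma_0}.$$

If $|\Phi_\sigma(0)|\ge2n^{\gamma_0}$, the first alternative in (8) holds on the whole sphere. Otherwise $|\Phi_\sigma|\le3n^{\gamma_0}$ on the ball, and $v\mapsto\langle\Phi_\sigma(v),V_\sigma^jv\rangle$ is $4n^{\gamma_0}$-Lipschitz. By (4), the second alternative then fails with probability at most $\exp(-(n-2)n^{-4\gamma_0}/32)$. Since $\gamma_0\le1/120$, this is below $e^{-n^{0.95}}$ for large $n$. ■

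A *read-out* of a scheme $\Phi$ is a map $\Psi=O\Phi+O's$ with values in $\mathbb R^n$, where $O$ and $O'$ are matrices and $\|O\|\le2$.

**Corollary 3.6:** Let $\gamma=\gamma_0/2$ and $n\le M\le4Ln$. Suppose that $\mathbb X_0$ contains every $(v,s(\sigma))$ with $|v|\le1$. Fix a $(k,\gamma)$-method and at most $2L$ read-outs of each of its schemes. For large $n$, with probability at least $1-e^{-2M^{0.9}}$, all these read-outs satisfy (8) for all $k<j\le L$. In that event,
$$|\Psi(\bar x)-\theta V_\sigma^jv|\ge\theta-2n^{-\gamma_0}\qquad\text{for all }0\le\theta\le1.\tag{9}$$

*Proof:* Each read-out is a scheme. For large $n$ its width is at most $M^{1+\gamma}\le n^{1+\gamma_0}$, and its Lipschitz constant in $v$ is at most $2M^\gamma\le n^{\gamma_0}$. By Theorem 3.5, the total failure probability is at most $2^{M^{0.9}}\cdot4L^2e^{-n^{0.95}}\le e^{-2M^{0.9}}$.

The first alternative in (8) implies (9) once $n^{\gamma_0}\ge2$. Under the second, take the inner product of $\theta V_\sigma^jv-\Psi$ with the unit vector $V_\sigma^jv$. ■

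## IV. Lower Complexity Bounds for MPC with Polytopic Constraints

We now give two MPC problems whose solutions contain the vectors $V_\sigma^jv$. In both, the state is $(x,s)\in\mathbb R^{2n}$, the component $s$ is constant in time, $s(\sigma)=\sigma$, and
$$\mathbb X_0=\{(v,s):\ |v|\le1,\ \mathrm{abs}(s)\le\mathbf 1\}.$$

### A. Lower bound for the primal and dual sequences

**Problem 4.1:** With $N=L=2k$ and $S=2N$,
$$
\begin{aligned}
\min\quad&\sum_{t=0}^{N-1}|u_t|^2\\
\text{s.t.}\quad&x_{t+1}=Au_t,\qquad x_0=v,\\
&\mathrm{abs}(u_t-x_t)\le S(\mathbf 1-s),\quad\mathrm{abs}(u_t+x_t)\le S(\mathbf 1+s),\qquad t=0,\dots,N-1 .
\end{aligned}
$$

The constraints describe a polytope in $(x,s,u)$ with the origin in its interior. In condensed form, $H=I$, $h=0$ and $M=4nN$.

**Lemma 4.2:** Problem 4.1 is feasible on $\mathbb X_0$, and $\mathcal B_k\le768k$. For $s=\sigma$, its solution satisfies $Au_t^\star=V_\sigma^{t+1}v$.

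*Proof:* The feedback $u_t=\mathrm{diag}(s)x_t$ keeps $|x_t|\le1$ and satisfies the constraints. Hence the problem is feasible and $|\mathbf u^\star|^2\le N$. For $s=\sigma$ the constraints force $u_t=\Sigma x_t$, which proves the last claim.

With the convention $u_{-1}=0$,
$$|C\mathbf u|^2=2\sum_t\big(|u_t-Au_{t-1}|^2+|u_t+Au_{t-1}|^2\big)=4\sum_t\big(|u_t|^2+|u_{t-1}|^2\big),$$
so $\rho(C)=8$.

It remains to bound the multipliers on all of $\mathbb X_0$. Let $\sigma_i=1$ if $s_i\ge0$ and $\sigma_i=-1$ otherwise. At the optimum, every entry of $u_t+\Sigma x_t$ has modulus at most $2\sqrt N<S$, so the constraints on these entries are inactive.

Each entry of $u_t-\Sigma x_t$ has a lower and an upper constraint. Optimal multipliers exist because the constraints are linear. Subtracting the smaller multiplier of a pair from both preserves the KKT conditions. Hence $|\lambda^\star|\le|\nu|$, where $\nu_t\in\mathbb R^n$ collects the differences at stage $t$. Stationarity reads
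$$2u_t^\star=\nu_t-A^T\Sigma\nu_{t+1},\qquad\nu_N=0 .$$
Thus $|\nu_t|\le2\sum_{t'\ge t}|u_{t'}^\star|\le2\sqrt{(N-t)N}$, and
$$|\lambda^\star|^2\le2N^2(N+1)\le24k^3 .$$
This gives $\mathcal B_k\le32\cdot24k=768k$. ■

**Theorem 4.3:** For every $k\ge1$ there is $\gamma>0$ such that, for all sufficiently large $n$ in the sequence of Lemma 3.1, every $(k,\gamma)$-method for Problem 4.1 satisfies
$$\mathrm{err}(\bar x)^2>\frac{\mathcal B_k}{800}>\mathcal B_{29k}\tag{10}$$
with probability at least $1-e^{-M^{0.9}}$ under the hard distribution.

*Proof:* Write the output of a scheme as $[\hat u_0;\dots;\hat u_{N-1}]$. Apply Corollary 3.6 to the read-outs $A\hat u_t$. By Lemma 4.2 and (9) with $\theta=1$ and $j=t+1$, every scheme in the list satisfies
$$|\Phi(\bar x)-\mathbf u^\star|^2\ge\sum_{t=k}^{2k-1}|A\hat u_t-V_\sigma^{t+1}v|^2\ge k(1-2n^{-\gamma_0})^2 .$$
For large $n$ this exceeds $0.96k\ge\mathcal B_k/800$. Finally, $\mathcal B_{29k}=\mathcal B_k/841$. ■

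**Corollary 4.4:** In the setting of Theorem 4.3, let the schemes return multipliers $\hat\lambda$ instead of inputs. With the same probability, every returned $\hat\lambda\ge0$ satisfies
$$\mathbf D(\lambda^\star)-\mathbf D(\hat\lambda)>\mathcal B_k/800 .$$
This is at least $1/400$ of the dual bound in (1).

*Proof:* The Lagrangian at $\hat\lambda$ is minimized by $\hat{\mathbf u}=\frac12C^T\hat\lambda$. Its value at $\mathbf u^\star$ is $\mathbf D(\hat\lambda)+|\hat{\mathbf u}-\mathbf u^\star|^2$, which is at most the optimal cost because $\hat\lambda\ge0$. Since $\|\frac12C^T\|=\sqrt2$, the maps $A\hat u_t$ are again read-outs, and the preceding proof applies. ■

**Remark 4.5:** The hard states do not admit strictly feasible inputs, but the worst-case bound does not depend on this. The solution is continuous in $\bar x$ [3], and hence so is $\mathrm{err}$. Inequality (10) therefore also holds at nearby states with $\mathrm{abs}(s)<\mathbf 1$, where the feedback in Lemma 4.2 is strictly feasible.

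### B. Lower bound for the applied input

In Problem 4.1 the error occurs late in a horizon that is longer than $k$. The next problem closes the chain into a loop, so that the horizon is one and all the error lies in the applied input.

**Problem 4.6:** With $\alpha=\sqrt{k/(k+2)}$ and $S=2/(1-\alpha)$,
$$
\begin{aligned}
\min\quad&|u_0|^2\\
\text{s.t.}\quad&x_1=Au_0,\qquad x_0=v,\\
&\mathrm{abs}(u_0-x_0-\alpha x_1)\le S(\mathbf 1-s),\quad\mathrm{abs}(u_0+x_0+\alpha x_1)\le S(\mathbf 1+s).
\end{aligned}
$$

Here $M=4n$, $H=I$ and $C^TC=4(1+\alpha^2)I$. In particular, the condition number that the preconditioning in [19] minimizes already equals one. The problem is feasible on $\mathbb X_0$, since the solution of $u_0=\mathrm{diag}(s)(v+\alpha Au_0)$ has $|v+\alpha Au_0|\le1/(1-\alpha)$.

**Theorem 4.7:** For every $k\ge1$ there are $L$ and $\gamma>0$ such that, for all sufficiently large $n$ in the sequence of Lemma 3.1, every $(k,\gamma)$-method for Problem 4.6 satisfies
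$$\mathrm{err}(\bar x)^2>\mathcal B_k(\bar x)/800$$
with probability at least $1-e^{-M^{0.9}}$ under the hard distribution.

*Proof:* Write $V=V_\sigma$. For $s=\sigma$, the constraints force $u_0=\Sigma(v+\alpha Au_0)$, and the remaining constraints are inactive. Hence
$$x_1^\star=V(I-\alpha V)^{-1}v=\sum_{j\ge1}\alpha^{j-1}V^jv .$$
As in Lemma 4.2, $|\lambda^\star|\le|\nu|$, where now $2u_0^\star=\nu-\alpha A^T\Sigma\nu$. Multiplication by $A$ gives $2x_1^\star=(I-\alpha V^T)A\nu$. Since $V$ is orthogonal,
$$|\nu|=2\,|(I-\alpha V^T)^{-1}(I-\alpha V)^{-1}v|=\frac{2}{1-\alpha^2}\Big|\sum_{j\in\mathbb Z}\alpha^{|j|}V^jv\Big| .$$

Fix $L>k$. Below, $o(1)$ refers to $n\to\infty$ and is uniform over methods. By Lemma 3.1(i), $\mathrm{tr}\,V^j=0$ for $1\le j\le2L$. The functions $\langle v,V^jv\rangle$ thus have mean zero, and they are $2$-Lipschitz on the sphere. By (4), all have modulus at most $n^{-\gamma_0}$, except with probability at most $e^{-2M^{0.9}}$. The vectors $V^jv$ with $|j|\le L$ are then orthonormal up to $o(1)$, so
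$$|\lambda^\star|\le\frac2{1-\alpha^2}\left(\sqrt{\frac{1+\alpha^2}{1-\alpha^2}}+\frac{2\alpha^{L+1}}{1-\alpha}\right)+o(1).\tag{11}$$

Put $\psi=\sum_{j=k+1}^L\alpha^{j-1}V^jv$ and $\omega=\sum_{j=k+1}^L\alpha^{2j-2}$. In the same event,
$$|\psi|^2=\omega+o(1),\qquad\langle x_1^\star,\psi\rangle\ge\omega-\frac{\alpha^L}{1-\alpha}|\psi|-o(1).$$
Apply Corollary 3.6 to the read-out $\Psi=A\Phi$. For each scheme, either $|\Psi|\ge n^{\gamma_0}$ or $\langle\Psi,\psi\rangle\le o(1)$. In the first case its error is at least $n^{\gamma_0}-1/(1-\alpha)$. In the second, its error is at least $\langle x_1^\star-\Psi,\psi\rangle/|\psi|$. Therefore
$$\mathrm{err}(\bar x)\ge\sqrt\omega-\frac{\alpha^L}{1-\alpha}-o(1).\tag{12}$$

As $L\to\infty$, we have $\omega\to\alpha^{2k}/(1-\alpha^2)$. The lower bound on $\mathrm{err}(\bar x)^2/\mathcal B_k(\bar x)$ given by (11) and (12), without the $o(1)$ terms, then tends to
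$$\frac{\alpha^{2k}k^2(1-\alpha^2)^2}{64(1+\alpha^2)^2}=\frac1{64}\Big(\frac k{k+2}\Big)^k\Big(\frac k{k+1}\Big)^2\ge\frac1{768}.$$
The last inequality is checked directly for $k\le3$. For $k\ge4$ it follows from $e^{-2}(4/5)^2>1/12$. Choose first $L$ and then $n$ large. The total failure probability is at most $2e^{-2M^{0.9}}\le e^{-M^{0.9}}$. ■

## V. Lower Complexity Bound for MPC with Input Constraints

This section shows that the factor $q$ in (2) is optimal for the methods of Definition 2.5. Fix $\kappa>1$ and put $\mu=4/(\kappa-1)$, so that $q+1/q=2+\mu$.

The input is $u_t\in\mathbb R^{2n}$. The state consists of $x_t\in\mathbb R^n$ and a constant reference $r\in\mathbb R^{2n}$, which plays the role of $s$. Write
$$\xi_t=u_t-r=[\xi_t^+;\xi_t^-],\qquad a_t=\xi_t^++\xi_t^-,\qquad b_t=\xi_t^+-\xi_t^- ,$$
and note that $|a_t|^2+|b_t|^2=2|\xi_t|^2$.

**Problem 5.1:** With $L=N\ge2$,
$$
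\begin{aligned}
\min\quad&\sum_{t=0}^{N-1}\Big(|a_t-x_t|^2+\mu\big|\xi_t-\tfrac3\mu r\big|^2\Big)+(1-q)|x_N|^2\\
\text{s.t.}\quad&x_{t+1}=Ab_t,\qquad x_0=v,\qquad\mathrm{abs}(u_t)\le\mathbf 1 .
\end{aligned}
$$

Here $M=4nN$ and $\mathbb X_0=\{(v,r):|v|\le1,\ 0\le r\le\mathbf 1\}$. The hard distribution uses $r(\sigma)=\frac12[\mathbf 1-\sigma;\mathbf 1+\sigma]$. The starting point is $\mathbf u^{start}=[r;\dots;r]$, which is feasible and available to every scheme.

**Lemma 5.2:** The condensed Hessian of Problem 5.1 has condition number $\kappa$. For $r=r(\sigma)$, the solution satisfies
$$a_t^\star=q^{t+1}V_\sigma^tv,\qquad Ab_t^\star=q^{t+1}V_\sigma^{t+1}v,\qquad|\xi_t^\star|=q^{t+1}|v| .$$

*Proof:* The quadratic part of the condensed cost is
$$\mu|\xi|^2+|a_0|^2+\sum_{t=1}^{N-1}|a_t-Ab_{t-1}|^2+(1-q)|b_{N-1}|^2 .$$
It lies between $\mu|\xi|^2$ and $(\mu+4)|\xi|^2$. Both bounds are attained by taking $a_1=\pm Ab_0$ and all other blocks zero. The condition number is thus $1+4/\mu=\kappa$.

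Fix at their upper bound the inputs for which $r(\sigma)$ equals one, and minimize over the others without constraints. Then $b_t=\Sigma a_t$, $|\xi_t|=|a_t|$ and $\xi_t^Tr=0$. Up to a constant, the cost becomes
$$\sum_t\big(|a_t-x_t|^2+\mu|a_t|^2\big)+(1-q)|x_N|^2,\qquad x_{t+1}=V_\sigma a_t .$$
The function $|a-x|^2+(\mu+1-q)|a|^2$ has minimizer $a=qx$ and minimum $(1-q)|x|^2$. Dynamic programming therefore gives $a_t=qx_t$, and the stated formulas follow.

The free inputs have modulus at most $q<1$, so this point is feasible. For a fixed input, the term with weight $\mu$ contributes $-6$ to the partial derivative of the cost. The other terms contribute at most $4$ in modulus, since $|a_t-x_t|\le1$ and $|x_N|\le1$. The derivative is negative at every active upper bound, so the KKT conditions hold. ■

**Theorem 5.3:** For every $k\ge1$ and $\kappa>1$ there are $N$ and $\gamma>0$ such that, for all sufficiently large $n$ in the sequence of Lemma 3.1, every $(k,\gamma)$-method for Problem 5.1 satisfies
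$$\mathrm{err}(\bar x)\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{k+1}|\mathbf u^{start}-\mathbf u^\star|$$
with probability at least $1-e^{-M^{0.9}}$ under the hard distribution.

*Proof:* Form $\hat a_t$ and $\hat b_t$ from the output of a scheme. The $2N$ maps $\hat a_t$ and $A\hat b_t$ are read-outs, and
$$|\Phi(\bar x)-\mathbf u^\star|^2=\tfrac12\sum_t\big(|\hat a_t-a_t^\star|^2+|A\hat b_t-Ab_t^\star|^2\big).$$
By Lemma 5.2 and (9), with the stated probability,
$$\mathrm{err}(\bar x)^2\ge\tfrac12\sum_{t=k+1}^{N-1}q^{2t+2}+\tfrac12\sum_{t=k}^{N-1}q^{2t+2}-4Nn^{-\gamma_0}.$$
As $N\to\infty$, the first two terms together tend to
$$q^{2k+2}\,\frac{1+q^2}{2(1-q^2)}>q^{2k+2}\,\frac{q^2}{1-q^2}.$$
By Lemma 5.2, $|\mathbf u^{start}-\mathbf u^\star|^2\le q^2/(1-q^2)$. Choose first $N$ and then $n$ large. ■

The lower bound and (2) differ by the factor $\sqrt\kappa/q$, which does not depend on $k$.

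## VI. Scope of the Bounds

**Remark 6.1:** The Lipschitz condition cannot be dropped. Without it, two rounds of linear width reach any accuracy on a compact $\mathbb X_0\subset\mathbb R^{n_x}$, by the device used in Kolmogorov's superposition theorem. The first round applies a steep piecewise-linear staircase to each state coordinate, which identifies a grid cell except in thin transition zones. An affine map gives each cell its own integer, and the second round reads each input from an interpolated table. Among $n_x+1$ staircases with disjoint transition zones, at least one works at any given state.

**Remark 6.2:** Some bound on the width is also needed. With $O(Nn^3)$ product gates per round, the matrices $V_\sigma^j$ can be formed on-line by repeated doubling, and the hard states of Problem 4.1 are solved in $O(\log k)$ rounds. Accordingly, the theorems do not bound the iterations of active-set or interior-point methods, which factorize state-dependent matrices on-line.

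**Remark 6.3:** The theorems count rounds, not arithmetic operations. A sequential sweep through blocks of constraints uses one round per block, however small the blocks are. For example, forward simulation solves the hard states of Problem 4.1 in $2k$ rounds that each involve only one stage. We do not prove a lower bound on the total work of sequential methods.

**Remark 6.4:** The matrices in Lemma 3.1 have $n>p^{6L}$, so the dimension is at least exponential in $k$. The theorems exclude improvements, beyond a constant factor, of certificates that do not depend on the dimension, such as (1) and (2). They do not limit the benefit of preconditioning or learning on a particular small problem, such as the quadrotor in [19]. Whether the same bounds hold in dimension polynomial in $k$ is left open.
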